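# Multinomial Logit Contextual Bandits in $M$ Batches: Minimax Regret and the Price of Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

We study assortment selection under a multinomial logit (MNL) model with $d$-dimensional features, $N$ items, capacity $K$ and horizon $T$. Features and revenues are i.i.d. over rounds with an arbitrary unknown joint law, and choices are revealed in $M$ batches. Let $\ell=\min\{d,\log(eN/K)\}$, and let $\kappa$ be the usual curvature constant. For $T$ polynomially large in $d/\kappa$ and every $M\ge2$, we give an algorithm with regret
$$O\Big(\sqrt{d\ell T}\,\Big(\frac{T}{K^2\kappa^2d\ell}\Big)^{1/(2^{M+1}-2)}\Big).$$
We prove a lower bound that matches it up to a universal constant when $d$ and $N/K$ are not too small. In particular, $\log_2\log T+O(1)$ batches are necessary and sufficient for regret $O(\sqrt{d\ell T})$, which is also the optimal rate under immediate feedback. This rate contains neither $\kappa$ nor any power of $\log T$. The algorithm solves at most one ordinary assortment problem per round. It needs no uniform revenues, no symmetry and no eigenvalue condition.

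## 1 Introduction

A retailer or recommender shows each user a short list and sees which item, if any, is selected. The MNL contextual bandit models the task of learning good lists from these selections. In a deployed system, the list must be computed quickly, and the choice model is refitted only occasionally. This paper determines how much revenue these two restrictions must cost.

Oh and Iyengar (2021) obtained $\tilde O(\sqrt{dT})$ regret for i.i.d. features in two ways. Their `supCB-MNL` handles general revenues by pruning the family of assortments, following Auer (2002). Their `DBL-MNL` solves one assortment problem per round and refits about $\log_2T$ times, but requires uniform revenues and an approximately symmetric feature law. Both bounds hide factors depending on $1/\kappa$ and on the least eigenvalue $\sigma_0\le1/d$ of the second-moment matrix of the features.

Later work removed $\kappa$ from the leading term. Lee and Oh (2024, 2025) did so efficiently, at the rate $\tilde O(d\sqrt T)$. Han, Blanchet and Zhou (2025) and Zhang et al. (2026) reached $\tilde O(\sqrt{dT\log N})$, again through Auer's scheme and with immediate feedback.

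| | Revenues | Batches | Leading regret term |
|---|---|---|---|
| Oh and Iyengar (2021), `supCB-MNL` | general | $T$ | $O(\sqrt{dT\log(TN)}\log T)^\dagger$ |
| Oh and Iyengar (2021), `DBL-MNL` | uniform | $O(\log T)$ | $O(\sqrt{dT\log(TN)}\log T)^\dagger$ |
| Lee and Oh (2024, 2025) | general | $T$ | $\tilde O(d\sqrt T)$ |
| Han et al. (2025); Zhang et al. (2026) | general | $T$ | $\tilde O(\sqrt{dT\log N})$ |
| **This paper** | general, i.i.d. | $\log_2\log T+O(1)$ | $\Theta(\sqrt{d\ell T})$ |
| **This paper** | general, i.i.d. | any $M\ge2$ | $\Theta(\mathfrak r_M)$, see (3) |

*Table 1: Guarantees for MNL contextual bandits. A dagger marks hidden dependence on $\kappa$ and $\sigma_0$.*

We make the following contributions.

- We introduce `SQB-MNL`, which adds a *squared* confidence width to each estimated utility. It has regret $O(\sqrt{d\ell T})$ with $O(\log\log T)$ batches (Theorem 1). We know of no earlier efficient algorithm with $\sqrt d$ dependence for non-uniform revenues, even with immediate feedback.
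- We determine the minimax regret for every $M\ge 2$ up to a universal constant, jointly in $d,N,K,\kappa$ and $T$ (Theorems 1 and 3). Curvature costs exactly the factor $(K\kappa)^{-1/(2^M-1)}$.
- We show that some stationarity of the revenues is needed. If revenues vary arbitrarily, $O(\sqrt T)$ regret requires $\Omega(T^{1/4})$ batches, even for i.i.d. features (Proposition 1).

## 2 Problem Formulation

### 2.1 Notations

We write $\|x\|_V^2=x^\top Vx$ and $a_+=\max\{a,0\}$, and use $\preceq$ for the semidefinite order. For a vector $e$, the vector $|e|$ has entries $|e_i|$. The letters $c,C$ denote positive universal constants that may change between occurrences.

### 2.2 Batched MNL Contextual Bandits

A context $X=(x_i,r_i)_{i\in[N]}$ lists features $x_i\in\mathbb R^d$ and revenues $r_i\in[0,1]$. The feasible assortments are $\mathcal S=\{S\subseteq[N]:|S|\le K\}$, where $K\le N$. The outside option has index $0$, with $x_0=0$ and $u_0=0$. For utilities $u\in\mathbb R^N$, put
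$$p_i(S,u)=\frac{e^{u_i}}{1+\sum_{j\in S}e^{u_j}}\quad(i\in S\cup\{0\}),\qquad R(S,u)=\sum_{i\in S}r_ip_i(S,u).$$
The true utilities are $u_i^*=x_i^\top\theta^*$ for an unknown $\theta^*$. Let $R^*=\max_{S\in\mathcal S}R(S,u^*)$ and $\Delta(S)=R^*-R(S,u^*)$. We suppress the dependence of these quantities on $X$.

In round $t\le T$, where $T\ge2$, the agent sees $X_t$ and offers $S_t\in\mathcal S$. The user chooses according to $p(S_t,u^*)$. The regret is $\mathcal R_T=\mathbb E\sum_t\Delta(S_t)$.

An *$M$-batch algorithm* fixes endpoints $0=t_0\le t_1\le\dots\le t_M=T$ in advance. During rounds $t_{m-1}<t\le t_m$, it may use all contexts seen so far, but only the choices made up to round $t_{m-1}$. `DBL-MNL` has this form. The case $M=T$ includes every sequential algorithm.

### 2.3 Fisher Information of the MNL Model

Let $H(S,u)$ be the covariance matrix of $x_i$ when $i\sim p(S,u)$. It is the Hessian in $\theta$ of the negative log-likelihood of one round. We have
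$$y^\top H(S,u)y=\min_a\sum_{i\in S\cup\{0\}}p_i(x_i^\top y-a)^2=\tfrac12\sum_{i,j\in S\cup\{0\}}p_ip_j\big((x_i-x_j)^\top y\big)^2.$$
These identities give
$$\sum_{i\in S}p_ip_0x_ix_i^\top\preceq H(S,u)\preceq\sum_{i\in S}p_ix_ix_i^\top,\qquad H(S,u')\preceq e^{2\|u'-u\|_\infty}H(S,u).\tag{1}$$

## 3 Algorithm and Main Results

### 3.1 Algorithm: `SQB-MNL`

The algorithm is given $T$ and the constants $B,\kappa$ of Assumptions 1 and 2 below. Define
$$\bar\kappa=K\kappa,\quad \ell=\min\{d,\log(eN/K)\},\quad L=\log(5BT),\quad \Lambda=\frac{d^2L^2(d+L)}\kappa,\quad w=\frac\kappa{400dL}.$$

A *schedule* is a list of target accuracies $1\ge\varepsilon_1\ge\dots\ge\varepsilon_{M-1}>0$. Put $\rho_m=\varepsilon_{m-1}/\varepsilon_m$ for $1<m<M$, and $\rho_1=\rho_M=1$. The batch lengths are
$$n_1=\Big\lceil\frac{d\ell}{\bar\kappa\varepsilon_1^2}+\frac\Lambda{\varepsilon_1}\Big\rceil,\qquad n_m=\Big\lceil\frac{d\ell}{\varepsilon_m^2}+\frac{\Lambda\rho_m^2}{\varepsilon_m}\Big\rceil\ \ (1<m<M),\qquad n_M=T.\tag{2}$$
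The batch that reaches round $T$ is cut there, and later batches are dropped. Finally, put
$$\tau_m=\frac{10^{-8}}{(d+L)\rho_m^2},\qquad \mathcal C(W,\tau)=\{X:\max_i\|x_i\|^2_{W^{-1}}\le\tau\}.$$

> **Algorithm 1: `SQB-MNL`, batch $m$.**
>
> Let $n$ be the actual length of the batch, and number its rounds $1,\dots,n$. Set $W_1=I/(8B^2)$ and $\lambda=n/(n+L)$. If $m\ge2$, set $\gamma=n\varepsilon_{m-1}/d$.
>
> In round $t$, let $V_t=W_t+L\sum_{s<t}\lambda^{t-s}G_s$ and apply the first rule that fits. Unless stated otherwise, $W_{t+1}=W_t$ and $G_t=0$.
>
> 1. *Pilot round.* If $X_t\notin\mathcal C(W_t,\tau_m)$, offer the single item $i$ maximizing $\|x_{ti}\|_{W_t^{-1}}$. Set $W_{t+1}=W_t+wx_{ti}x_{ti}^\top$.
> 2. *Main round, first batch.* If $m=1$, offer the $K$ items with the largest $\|x_{ti}\|_{V_t^{-1}}$. Set $G_t=\frac1K\sum_{i\in S_t}x_{ti}x_{ti}^\top$.
> 3. *Main round, later batches.* If $X_t\in\mathcal C_{m-1}$, offer $S_t\in\arg\max_{S\in\mathcal S}R(S,\hat u_{m-1}+b(V_t))$, where
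> $$b_i(V)=\frac{\gamma\|x_i\|^2_{V^{-1}}}{1+8\gamma\|x_i\|^2_{V^{-1}}}.$$
> Set $G_t=H(S_t,\hat u_{m-1})$. All these quantities are evaluated at $X_t$.
> 4. Otherwise offer any fixed assortment and ignore the response.
>
> If another batch follows, set $W=W_{n+1}$ and $\mathcal C_m=\mathcal C(W,\tau_m)$. Let $g$ and $f$ be the negative log-likelihoods of this batch's pilot rounds and main rounds, respectively.
>
> 5. Let $\bar\theta$ minimize $g$ over $\Theta=\{\theta:\|\theta\|\le B,\ |x^\top\theta|\le\log(1/\kappa)\text{ for each offered pilot feature }x\}$.
> 6. Let $\tilde\theta$ minimize $f$ over $\{\theta:\|\theta-\bar\theta\|_W\le1\}$.
> 7. Set $A=W+\nabla^2f(\bar\theta)$ and $\hat\theta=\tilde\theta-A^{-1}\nabla f(\tilde\theta)$.
> 8. For any context, define $\hat u_{m,i}$ by clipping $x_i^\top\hat\theta$ to the interval $x_i^\top\bar\theta\pm\sqrt{\tau_m}$.

A round uses $O(Nd^2+d^3)$ arithmetic operations and at most one capacitated MNL optimization, which takes polynomial time (Rusmevichientong, Shen and Shmoys 2010). A batch uses two convex programs, which we assume are solved exactly.

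### 3.2 Regret Bound for `SQB-MNL`

**Assumption 1.** The contexts $X_t$ are i.i.d., $\|x_{ti}\|\le1$, and $\|\theta^*\|\le B$ with $B\ge1$.

**Assumption 2.** Almost surely, $p_i(S,u^*)p_0(S,u^*)\ge\kappa$ for all $S\in\mathcal S$ and $i\in S$.

Within a round, features and revenues may be arbitrarily dependent. Fixed item prices are a special case.

Assumption 2 applied to singletons gives $|u_i^*|\le\log(1/\kappa)$. Summing it over a set of size $K$ gives $\bar\kappa\le1/4$, and $p_0(S,u^*)\ge\bar\kappa$ whenever $|S|=K$. The eigenvalue assumption of Oh and Iyengar therefore implies our norm bound with $B=\sigma_0^{-1/2}\log(1/\kappa)$. Our bounds depend on $B$ only through $L$.

Define
$$\mathfrak r_M=\sqrt{d\ell T}\,\Big(\frac T{\bar\kappa^2d\ell}\Big)^{1/(2^{M+1}-2)}.\tag{3}$$

**Theorem 1 (Regret of `SQB-MNL`).** *Let Assumptions 1 and 2 hold.*

*(a) Suppose $T\ge(L\Lambda)^8d^{-7}\bar\kappa^{-6}$. For every $M\ge2$, an explicit schedule with at most $M$ batches gives $\mathcal R_T\le C\mathfrak r_M$. In particular, $\lfloor\log_2L\rfloor+1$ batches give $\mathcal R_T\le C\sqrt{d\ell T}$.*

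*(b) For every $T$ and every $\rho\ge2$, an explicit schedule with $M=O(1+\log\log T+\log T/\log\rho)$ batches gives*
$$\mathcal R_T\le C\sqrt{d\ell T}+CM\rho^3\Lambda.$$

**Discussion of Theorem 1.** Compared with the guarantee for `DBL-MNL`, the theorem drops uniformity of revenues, symmetry, independence across items and the eigenvalue condition. It uses exponentially fewer refits. Compared with the results of Han et al. (2025) and Zhang et al. (2026), it removes the remaining powers of $\log T$ from the leading term, the pruning of assortments and the need for immediate feedback.

The threshold in (a) is $\tilde O(d^{17}\kappa^{-14})$. Part (b) covers shorter horizons. With $\rho=2$, it uses $O(\log T)$ batches and has additive term $\tilde O(d^3/\kappa)$. With $\rho=T^{1/\log\log T}$, it uses $O(\log\log T)$ batches and has additive term $\Lambda T^{o(1)}$.

This additive term exceeds the $\tilde O(d^2/\kappa)$ of Lee and Oh (2024), who also allow adversarial contexts. We have not optimized thresholds or constants, and we make no empirical claims.

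### 3.3 Non-asymptotic Prediction Error of the Estimator

To avoid a factor $\log T$, we control moments of the prediction error and take no union bound over rounds. Fix a batch $m$ that is followed by another. Let $\mathcal F$ be generated by all earlier batches, the contexts of batch $m$, and its pilot responses.

**Theorem 2 (Prediction error).** *Under Assumptions 1 and 2, the event $\mathcal E_m=\{\|\bar\theta-\theta^*\|_W\le1\}\in\mathcal F$ has probability at least $1-1/T$. On $\mathcal E_m$, for each fixed context $X\in\mathcal C_m$, there are random variables $Z_i\ge0$ such that*
$$|\hat u_{m,i}-u_i^*|\le\min\{2\sqrt{\tau_m},\ Z_i\|x_i\|_{A^{-1}}\},$$
$$\mathbb E[Z_i^2\mid\mathcal F]\le C,\qquad \mathbb E\Big[\max_{S\in\mathcal S}\frac1K\sum_{i\in S}Z_i^2\,\Big|\,\mathcal F\Big]\le C\ell.$$

### 3.4 Optimality

**Theorem 3 (Lower bound).** *Suppose $\bar\kappa\le c$, $N\ge K/\bar\kappa^2$, $d\ge C\log^3(1/\bar\kappa)$, $B\ge3\log(1/\kappa)$ and $T\ge d^4/\bar\kappa^2$. For every $M\ge2$ and every $M$-batch algorithm, some instance satisfying Assumptions 1 and 2 has $\mathcal R_T\ge c\,\mathfrak r_M$.*

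*The instance has unit revenues. Its features are i.i.d. across items and rounds, with a nonsingular second-moment matrix. The inequality $p_ip_0\ge\kappa$ holds for all $\|\theta-\theta^*\|\le1$.*

**Discussion of Theorem 3.** Where both theorems apply, the minimax regret is $\Theta(\mathfrak r_M)$. For example,
$$\mathfrak r_2=T^{2/3}(d\ell)^{1/3}(K\kappa)^{-1/3},\qquad \mathfrak r_3=T^{4/7}(d\ell)^{3/7}(K\kappa)^{-1/7}.$$
Curvature matters because the agent cannot tell, in the first batch, which items are informative. Each further batch roughly halves the exponent of this loss. The hard instances also satisfy Assumptions 1 and 2 of Oh and Iyengar (2021).

Unlike Theorem 1, the guarantee for `supCB-MNL` permits revenues that change arbitrarily over time. No algorithm with few batches can do so.

**Proposition 1.** *Let $d=2$, $K=1$ and $N\ge\max\{2,\log_2T\}$. For every $M$-batch algorithm, there are i.i.d. unit features, a parameter with $\|\theta^*\|\le2$, and a deterministic revenue sequence for which $\mathcal R_T\ge c(T/M)^{2/3}$.*

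### 3.5 Proof Outline of Theorem 1

The proof has three parts.

1. Utility errors affect the revenue of $S$ through the weights $q_i=p_i(r_i-R^*)_+$, up to a multiple of $\Delta(S)$. The Fisher information dominates $\frac12\sum_iq_ix_ix_i^\top$, with no factor $\kappa$. Item-level bonuses are therefore paid for by the information that the assortment collects.
2. Discounting at rate about $L/n$ removes the logarithm from the elliptical potential bound. The average of the discounted matrices is still dominated by the total information of the batch.
3. A squared bonus absorbs the next estimation error through $Z\|x\|\le a\|x\|^2+Z^2/(4a)$. This yields a contracting recursion for the expected error that involves only second moments of $Z$.

## Appendix A. Related Work

The exponent of $T$ in (3), and the use of doubly exponential grids, are familiar from batched multi-armed bandits (Perchet et al. 2016; Gao et al. 2019). For linear rewards and i.i.d. contexts, Ruan, Yang and Zhou (2021) showed that $O(\log\log T)$ batches suffice. Zhang, Ji and Zhou (2021) found the full tradeoff up to logarithms, and Yu and Oh (2026) study practical algorithms with rare parameter updates. Sawarni et al. (2024) treat generalized linear rewards with limited adaptivity. These works select one arm per round.

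For linear bandits, $O(d\sqrt T)$ regret is attainable on a fixed action set (arXiv:2612.23457). Adversarial contexts force an extra logarithmic factor (Li, Wang and Zhou 2019).

Several of our tools come from earlier work.

- Item-level optimism and independence within an episode are from Oh and Iyengar (2021), as is the first inequality in (1).
- Updating widths before feedback arrives appears in Desautels, Krause and Burdick (2014).
- Squared widths arise in Xu and Zeevi (2020) and from the log-determinant barrier of Foster et al. (2020). Our induction over batches is in the spirit of Agarwal et al. (2014) and Simchi-Levi and Xu (2022).
- The first half of Lemma 3 is the discounted potential argument of Russac, Vernade and Cappé (2019), applied here to a stationary problem.
- Theorem 2 belongs to the fixed-design line of Li, Lu and Zhou (2017), Jun et al. (2021) and Han et al. (2025). The adaptive pilot sample followed by a Newton correction is used by Bae and Lee (2026). The pilot analysis is the classical Hellinger argument for maximum likelihood.
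- Theorem 3 uses Assouad's method and the standard choice of a critical batch.

The main MNL-specific ingredients added here are Lemmas 1 and 2, the first-batch analysis giving $K\kappa$, and the hidden-type construction showing that this factor is necessary.

## Appendix B. Proof of Theorem 2

Write $\tau=\tau_m$. The type of each round of batch $m$, and its assortment, are determined by the earlier batches and the contexts. Given these, the responses in the batch are independent. In particular, the main responses are independent given $\mathcal F$.

### B.1 Consistency of the Pilot Estimator

Condition on the earlier batches and the contexts. Sums over $x$ below run over the offered pilot features. Note that $\theta^*\in\Theta$.

Let $\mu(a)=e^a/(1+e^a)$ and $\phi=\arcsin\sqrt\mu$. For $|a|\le\log(1/\kappa)$, we have $\phi'(a)=\frac12\sqrt{\mu'(a)}\ge\sqrt\kappa/4$. So for $a,a'$ in this range,
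$$\sqrt{\mu(a)\mu(a')}+\sqrt{(1-\mu(a))(1-\mu(a'))}=\cos(\phi(a)-\phi(a'))\le e^{-\kappa(a-a')^2/32}.$$
By independence, every $\theta\in\Theta$ satisfies
$$\mathbb E\exp\Big(\frac{g(\theta^*)-g(\theta)}2+\frac\kappa{32}\sum_x(x^\top(\theta-\theta^*))^2\Big)\le1.$$

Take a $1/T$-net inside $\Theta$ of size at most $(1+2BT)^d\le e^{dL}$. By Markov's inequality and a union bound, with probability at least $1-1/T$ the exponent above is at most $2dL$ at every net point.

Let $\theta'$ be the net point nearest to $\bar\theta$. Since $g$ is $T$-Lipschitz, $g(\theta')\le g(\bar\theta)+1\le g(\theta^*)+1$. Hence $\sum_x(x^\top(\theta'-\theta^*))^2\le80dL/\kappa$, and so $\sum_x(x^\top(\bar\theta-\theta^*))^2\le162dL/\kappa$. It follows that
$$\|\bar\theta-\theta^*\|_W^2\le\frac{4B^2}{8B^2}+\frac{162}{400}<1.$$

### B.2 Bounding the Prediction Error

Condition on $\mathcal F$ and assume $\mathcal E_m$. Put $\bar H=\nabla^2f(\bar\theta)$ and $\zeta=-\nabla f(\theta^*)$.

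Every feature in a main round has $\|x\|_{W^{-1}}\le\sqrt\tau$. By (1),
$$e^{-2\sqrt\tau}\bar H\preceq\nabla^2f(\theta)\preceq e^{2\sqrt\tau}\bar H\qquad\text{whenever }\|\theta-\bar\theta\|_W\le1.$$
This ellipsoid contains $\theta^*$ and $\tilde\theta$. Put $z=\tilde\theta-\theta^*$. Then $\nabla f(\tilde\theta)=\tilde Hz-\zeta$, where $\tilde H$ is the average Hessian on the segment between these two points.

Optimality of $\tilde\theta$ gives $z^\top\tilde Hz\le z^\top\zeta$. Also $\|z\|_W\le2$. Thus $\|z\|_A^2\le4+2\|\zeta\|_{A^{-1}}\|z\|_A$, which implies $\|z\|_A\le2+2\|\zeta\|_{A^{-1}}$. By step 7,
$$A(\hat\theta-\theta^*)=\zeta+Wz+(\bar H-\tilde H)z.$$
Here $\|Wz\|_{A^{-1}}\le\|z\|_W\le2$, and
$$\|(\bar H-\tilde H)z\|_{A^{-1}}\le3\sqrt\tau\|z\|_A\le1+\|\zeta\|_{A^{-1}}/\sqrt d.$$
Therefore $|x_i^\top(\hat\theta-\theta^*)|\le Z_i\|x_i\|_{A^{-1}}$, where
$$Z_i=|\xi_i|+3+\frac{\|\zeta\|_{A^{-1}}}{\sqrt d},\qquad \xi_i=\frac{x_i^\top A^{-1}\zeta}{\|x_i\|_{A^{-1}}},$$
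and $\xi_i=0$ if $x_i=0$. For $X\in\mathcal C_m$, the clipping interval contains $u_i^*$. So clipping cannot increase the error, and it caps the error at $2\sqrt\tau$.

### B.3 Moments

The vector $\zeta$ is a sum of independent centered terms, with covariance $\nabla^2f(\theta^*)\preceq2A$. Each term has $A^{-1}$-norm at most $2\sqrt\tau\le1/\sqrt d$. Hence $\mathbb E\xi_i^2\le2$ and $\mathbb E\|\zeta\|_{A^{-1}}^2\le2d$, which gives $\mathbb EZ_i^2\le C$.

It remains to bound $\mathbb E\max_S\frac1K\sum_{i\in S}\xi_i^2$. If $\ell=d$, use $|\xi_i|\le\|\zeta\|_{A^{-1}}$.

Otherwise $\ell=\log(eN/K)<d$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives $\mathbb Ee^{\pm\sqrt\ell\xi_i}\le e^{2\ell}$. Consequently,
$$\mathbb E(\xi_i^2-9\ell)_+\le\int_{3\sqrt\ell}^\infty4y\,e^{2\ell-\sqrt\ell y}\,dy\le16e^{-\ell}.$$
The required expectation is at most $9\ell+16(N/K)e^{-\ell}\le15\ell$. ∎

## Appendix C. Proof of Theorem 1

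### C.1 Key Lemmas

Fix a context. For $S\in\mathcal S$, let $q_i(S)=p_i(S,u^*)(r_i-R^*)_+$ for $i\in S$, and $q_i(S)=0$ otherwise. Let $\omega_i=e^{u_i^*}(r_i-R^*)_+$. The following lemmas are proved in Appendix D.

**Lemma 1 (Information dominates sensitivity).**

*(i) For every $S\in\mathcal S$, $\sum_{i\in S}\omega_i\le R^*$. Hence $q_i(S)\le\min\{p_i(S,u^*),\omega_i\}$ for $i\in S$, and $\sum_iq_i(S)\le p_0(S,u^*)R^*$.*

*(ii) If $0\le\alpha_i\le p_i(S,u)$ for $i\in S$ and $\sum_{i\in S}\alpha_i\le p_0(S,u)$, then $\sum_{i\in S}\alpha_ix_ix_i^\top\preceq2H(S,u)$.*

For $\beta\in[0,\infty)^N$, define
$$\Phi(\beta)=\max_{S\in\mathcal S}\{\langle q(S),\beta\rangle-\Delta(S)\}.$$
This function is convex and nondecreasing, with $0\le\Phi(\beta)\le\|\beta\|_\infty$. In particular, $\Phi(\eta\beta)\le\eta\Phi(\beta)$ for $\eta\in[0,1]$.

**Lemma 2 (One optimistic step).** *Let $\|e\|_\infty\le1/8$ and $b\in[0,1/8]^N$. If $S$ maximizes $R(\cdot,u^*+e+b)$ over $\mathcal S$, then*
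$$\Delta(S)+9\Phi(2b/9)\le8\langle q(S),b\rangle+2\Phi(8|e|).$$

**Lemma 3 (Discounted potential).** *Let $W_t$ and $\lambda$ be as in Algorithm 1. Let $0\preceq G_t\preceq I$ be any matrices with $L\operatorname{tr}(W_t^{-1}G_t)\le1$, and put $V_t=W_t+L\sum_{s<t}\lambda^{t-s}G_s$. Then*
$$\sum_{t=1}^n\operatorname{tr}(V_t^{-1}G_t)\le6d,\qquad \frac1n\sum_{t=1}^nV_t\preceq W_{n+1}+\sum_{t=1}^nG_t.$$

By (1) and $L\tau_m\le1$, the algorithm's matrices $G_t$ meet these conditions.

**Lemma 4.** *Batch $m$ has at most $C\Lambda\rho_m^2$ pilot rounds.*

Throughout, $X$ is a fresh context independent of the run. For a batch $m$ that is followed by another, define
$$D_m(X)=\begin{cases}\Phi(8|\hat u_m-u^*|)&\text{if }\mathcal E_m\text{ holds and }X\in\mathcal C_m,\\1&\text{otherwise,}\end{cases}\qquad \delta_m=\mathbb ED_m(X).$$
We will show that $\delta_m\le C\varepsilon_m$. We first record two estimates for such a batch, which has its full length $n=n_m$.

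Let $\pi_t(X)=\mathbf 1\{X\notin\mathcal C(W_t,\tau_m)\}$ and $\bar\pi=\frac1n\sum_t\pi_t$. If $X\notin\mathcal C_m$, then $\bar\pi(X)=1$, because $W_t\preceq W$. The function $\pi_t$ is determined before $X_t$ is drawn, so $\mathbb E\pi_t(X)=\mathbb E\pi_t(X_t)$. Lemma 4, Theorem 2 and (2) give
$$\mathbb P(\mathcal E_m^c)+\mathbb E\bar\pi(X)\le\frac1T+\frac{C\Lambda\rho_m^2}n\le C\varepsilon_m.\tag{4}$$

Let $Y=\max_S\sum_iq_i(S)Z_i^2$ when $\mathcal E_m$ holds and $X\in\mathcal C_m$, and let $Y=0$ otherwise. Let $S^\circ$ consist of $K$ items with the largest $\omega_i$. By Lemma 1(i), their weights sum to at most $1$, so every other item has $\omega_i\le1/K$. Thus
$$Y\le\sum_{i\in S^\circ}\omega_iZ_i^2+\max_{S\in\mathcal S}\frac1K\sum_{i\in S}Z_i^2.$$
Theorem 2 now yields
$$\mathbb EY\le C\ell.\tag{5}$$

### C.2 The First Batch

Let $H_t=H(S_t,u^*)$ in main rounds and $H_t=0$ otherwise. Put
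$$U_t=W_t+L\sum_{s<t}\lambda^{t-s}H_s,\qquad \bar U=\frac1n\sum_tU_t.$$
By (1) and Assumption 2, $H_t\succeq\bar\kappa G_t$, so $U_t\succeq\bar\kappa V_t$. Lemma 3 also applies to the matrices $H_t$. Together with (1), it gives $\bar U\preceq2A$ on $\mathcal E_1$.

Define $Q(X,U)=\max_S\sum_iq_i(S)\|x_i\|^2_{U^{-1}}$, which is convex in $U$. Consider a main round $t$ and any $S\in\mathcal S$.

- An item $i\notin S_t$ has $\|x_{ti}\|^2_{U_t^{-1}}\le\|x_{ti}\|^2_{V_t^{-1}}/\bar\kappa\le\operatorname{tr}(V_t^{-1}G_t)/\bar\kappa$, by the choice of $S_t$. These items have total weight $\sum_iq_i(S)\le1$.
- For $i\in S_t$, put $\alpha_i=\bar\kappa q_i(S)$. Since $\bar\kappa\le p_0(S_t,u^*)$ and $q_i(S)\le e^{u_i^*}$, these weights satisfy the hypotheses of Lemma 1(ii) for $S_t$.

Combining the two cases,
$$\bar\kappa\,Q(X_t,U_t)\le\operatorname{tr}(V_t^{-1}G_t)+2\operatorname{tr}(U_t^{-1}H_t).$$
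By Lemma 3, the right side sums to at most $18d$. Since $U_t$ is determined before round $t$, convexity gives
$$\mathbb E\big[\mathbf 1\{X\in\mathcal C_1\}Q(X,\bar U)\big]\le\frac1n\sum_t\mathbb E\big[(1-\pi_t(X_t))Q(X_t,U_t)\big]\le\frac{18d}{\bar\kappa n}.$$

On $\mathcal E_1\cap\{X\in\mathcal C_1\}$, Theorem 2 and Cauchy–Schwarz give $D_1(X)\le8\sqrt{2YQ(X,\bar U)}$. Applying Cauchy–Schwarz to the expectation and using (2), (4) and (5), we get
$$\delta_1\le C\varepsilon_1+C\sqrt{d\ell/(\bar\kappa n_1)}\le C\varepsilon_1.\tag{6}$$

### C.3 Regret in a Later Batch

Let $m\ge2$. Here the batch may be the last one, and $n$ is its actual length. Define
$$\psi_t(X)=\Phi(2b(V_t)/9)\,\mathbf 1\{\mathcal E_{m-1},\ X\in\mathcal C_{m-1}\}\,(1-\pi_t(X)),\qquad\bar\psi=\frac1n\sum_t\psi_t.$$
We claim that in every round
$$\Delta(S_t)+9\psi_t(X_t)\le32\gamma\operatorname{tr}(V_t^{-1}G_t)+2D_{m-1}(X_t)+\pi_t(X_t).$$

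If $\mathcal E_{m-1}$ fails or the round is not a main round, the left side is at most $1$ and the right side is at least $1$. Otherwise $\|\hat u_{m-1}-u^*\|_\infty\le2\sqrt{\tau_{m-1}}$. Lemma 1 and (1) then give
$$\langle q(S_t),b(V_t)\rangle\le2\gamma\operatorname{tr}(V_t^{-1}H(S_t,u^*))\le4\gamma\operatorname{tr}(V_t^{-1}G_t),$$
and Lemma 2 proves the claim.

The functions $\psi_t$ and $D_{m-1}$ are determined before $X_t$ is drawn. Sum the claim over $t$, take expectations, and use Lemmas 3 and 4. The expected regret $\mathrm{Reg}_m$ of the batch satisfies
$$\mathrm{Reg}_m+9n\,\mathbb E\bar\psi(X)\le192n\varepsilon_{m-1}+2n\delta_{m-1}+C\Lambda\rho_m^2.\tag{7}$$

### C.4 Contraction of the Error

Suppose batch $m\ge2$ is followed by another, and put $\eta=1/(4\rho_m)$. We claim that
$$D_m(X)\le\mathbf 1\{\mathcal E_m^c\}+\bar\pi(X)+\eta D_{m-1}(X)+\eta\bar\psi(X)+\frac{288Y}{\eta\gamma}.\tag{8}$$

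This is immediate if $\mathcal E_m$ fails or $X\notin\mathcal C_m$. Otherwise let $e=\hat u_m-u^*$. Then
$$8\|e\|_\infty\le16\sqrt{\tau_m}\le\eta/72.$$
So (8) also holds if $\mathcal E_{m-1}$ fails or $X\notin\mathcal C_{m-1}$, since then $D_{m-1}(X)=1$.

In the remaining case both events hold, and $X\in\mathcal C_{m-1}\cap\mathcal C_m$. In each main round, the utilities $\hat u_{m-1,i}$ and $x_{ti}^\top\bar\theta$ differ by at most $2\sqrt{\tau_{m-1}}+\sqrt{\tau_m}$. By Lemma 3 and (1), the matrix $\bar V=\frac1n\sum_tV_t$ satisfies $\bar V\preceq2A$.

Put $y_i=\|x_i\|^2_{\bar V^{-1}}$. If $\gamma y_i\le1/8$, then $b_i(\bar V)\ge\gamma y_i/2$. Theorem 2 and the AM–GM inequality give
$$8|e_i|\le8Z_i\sqrt{2y_i}\le\frac{\eta\gamma y_i}9+\frac{288Z_i^2}{\eta\gamma}\le\frac{2\eta}9b_i(\bar V)+\frac{288Z_i^2}{\eta\gamma}.$$
If $\gamma y_i>1/8$, then $b_i(\bar V)\ge1/16$, and the same final bound follows from $8|e_i|\le\eta/72$. Therefore
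$$D_m(X)\le\eta\,\Phi(2b(\bar V)/9)+\frac{288Y}{\eta\gamma}.$$

For $x_i\ne0$, the quantity $1/\|x_i\|^2_{V^{-1}}=\min\{z^\top Vz:x_i^\top z=1\}$ is concave in $V$. The bonus $b_i(V)$ is a convex decreasing function of this quantity, so it is convex in $V$. As $\Phi$ is convex and nondecreasing,
$$\Phi(2b(\bar V)/9)\le\frac1n\sum_t\Phi(2b(V_t)/9)\le\bar\psi(X)+\bar\pi(X).$$
This proves (8).

Now take expectations in (8). Since $\eta\gamma=n\varepsilon_m/(4d)$, (5) and (2) bound the last term by $Cd\ell/(n\varepsilon_m)\le C\varepsilon_m$. Use (4) for the first two terms and (7) for $\mathbb E\bar\psi$. This gives $\delta_m\le C\varepsilon_m+2\eta\delta_{m-1}$, that is,
$$\frac{\delta_m}{\varepsilon_m}\le C+\frac12\cdot\frac{\delta_{m-1}}{\varepsilon_{m-1}}.$$
With (6), we conclude that $\delta_m\le C\varepsilon_m$ for all $m$, with one universal constant.

The first batch has regret at most $n_1$. Summing (7) over the other batches gives, for every schedule,
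$$\mathcal R_T\le C\Big[\frac{d\ell}{\bar\kappa\varepsilon_1^2}+\sum_{m=2}^{M-1}\frac{d\ell\,\varepsilon_{m-1}}{\varepsilon_m^2}+T\varepsilon_{M-1}\Big]+C\Lambda\Big[\frac1{\varepsilon_1}+\sum_{m=2}^M\rho_m^3\Big].\tag{9}$$

### C.5 Choice of the Schedule

**Part (a).** Put $P=\sqrt{T/(d\ell)}/\bar\kappa$ and $a=P^{1/(2^M-1)}\ge1$, so that $\mathfrak r_M=a\sqrt{d\ell T}$. First assume $2^{M-1}\le L$, and set
$$\varepsilon_{M-k}=\sqrt{d\ell/T}\;a^{2^k-1}\,2^{k/2},\qquad1\le k\le M-1.$$
This is a valid schedule, because $\varepsilon_1^2\le L\sqrt{d\ell/T}/\bar\kappa\le1$ by the assumption on $T$.

Consider the first bracket of (9). Its first term equals $2^{1-M}\mathfrak r_M$. The summand with $m=M-k$ equals $2^{(1-k)/2}\mathfrak r_M$. The last term equals $\sqrt2\,\mathfrak r_M$. So the bracket is at most $C\mathfrak r_M$.

For the second bracket, $1/\varepsilon_1\le(aP)^{1/2}$ and $\rho_m\le\sqrt2\,a^{2^{M-2}}=\sqrt2\,(aP)^{1/4}$. Since $M\le L$, its contribution is at most
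$$CL\Lambda aP^{3/4}=C\mathfrak r_M\,L\Lambda\,\bar\kappa^{-3/4}(d\ell)^{-7/8}T^{-1/8}\le C\mathfrak r_M.$$

Finally, let $M_0=\lfloor\log_2L\rfloor+1\ge2$. Then $2^{M_0}-1>L-1\ge\log T\ge\log P$, so $\mathfrak r_{M_0}\le e\sqrt{d\ell T}\le e\,\mathfrak r_M$ for every $M$. For $M>M_0$, use the schedule for $M_0$.

**Part (b).** If $T\le16d\ell$, any schedule gives $\mathcal R_T\le T\le4\sqrt{d\ell T}$. Otherwise put $y_1=4$ and $y_{k+1}=y_k\min\{\rho,\sqrt{y_k}\}$. Let $M-1$ be the first $k$ with $y_k\ge\sqrt{T/(d\ell)}$, and set $\varepsilon_{M-k}=\min\{1,y_k\sqrt{d\ell/T}\}$.

Each step multiplies either $y_k$ by $\rho$ or $\log y_k$ by $3/2$, which gives the bound on $M$. We have $\varepsilon_1=1$, $\rho_m\le\rho$, $d\ell/\bar\kappa\le\Lambda$ and $T\varepsilon_{M-1}\le4\sqrt{d\ell T}$. The summand with $m=M-k$ in the first bracket of (9) is at most $\sqrt{d\ell T/y_k}$. These terms sum to $O(\sqrt{d\ell T})$, because $y_k\ge2^{k+1}$. ∎

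## Appendix D. Proofs of Lemmas for Theorem 1

### D.1 Proof of Lemma 1

(i) The set $S_+=\{i\in S:r_i>R^*\}$ is feasible, so $R(S_+,u^*)\le R^*$. Clearing the denominator gives $\sum_{i\in S}\omega_i\le R^*$. The other claims follow from $q_i(S)=p_0(S,u^*)\omega_i$ and $(r_i-R^*)_+\le1$.

(ii) Fix $y\in\mathbb R^d$. Put $z_i=x_i^\top y$ and $\bar z=\sum_{i\in S}p_iz_i$. Since $z_i^2\le2(z_i-\bar z)^2+2\bar z^2$ and $z_0=0$,
$$\sum_{i\in S}\alpha_iz_i^2\le2\sum_{i\in S}p_i(z_i-\bar z)^2+2p_0(z_0-\bar z)^2=2y^\top H(S,u)y.\qquad∎$$

### D.2 Proof of Lemma 2

Put $h=e+b$, so that $\|h\|_\infty\le1/4$. For any $S'\in\mathcal S$, with $p_i=p_i(S',u^*)$, direct calculation gives
$$R(S',u^*+h)-R^*=\frac{p_0(S',u^*+h)}{p_0}\Big[\sum_{i\in S'}p_i(r_i-R^*)(e^{h_i}-1)-\Delta(S')\Big].$$
The prefactor lies in $[e^{-1/4},e^{1/4}]$. So does $(e^{h_i}-1)/h_i$, read as $1$ when $h_i=0$. Moreover, $|e^{h_i}-1|\le0.3$.

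By Lemma 1(i),
$$\Delta(S')=p_0R^*-\sum_iq_i(S')+\sum_{i\in S'}p_i(R^*-r_i)_+\ge\sum_{i\in S'}p_i(R^*-r_i)_+.$$
So the items with $r_i<R^*$ contribute at most $0.3\Delta(S')$ in absolute value to the bracket. It follows that
$$R(S',u^*+h)-R^*=\sum_ic_iq_i(S')h_i-c_0\Delta(S')\quad\text{for some }c_0,c_i\in[1/2,2].$$

Let $E=\Phi(8|e|)$. By definition, $2\langle q(S'),|e|\rangle\le(E+\Delta(S'))/4$. Hence, for every $S'$,
$$\tfrac12\langle q(S'),b\rangle-\tfrac94\Delta(S')-\tfrac E4\le R(S',u^*+h)-R^*\le2\langle q(S'),b\rangle-\tfrac14\Delta(S')+\tfrac E4.$$
By optimality of $S$, the left side for any $S'$ is at most the right side for $S$. Multiply by $4$ and maximize over $S'$. ∎

### D.3 Proof of Lemma 3

We have $V_{t+1}\succeq\lambda(V_t+LG_t)$, $\log\lambda\ge-L/n$ and $L\operatorname{tr}(V_t^{-1}G_t)\le1$. Using $\det(I+Q)\ge1+\operatorname{tr}Q$ for $Q\succeq0$, we obtain
$$\log\det V_{t+1}-\log\det V_t\ge-\frac{dL}n+\frac L2\operatorname{tr}(V_t^{-1}G_t).$$
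Since $L\sum_{k\ge1}\lambda^k=n$, we have $V_{n+1}\preceq W_1+2nI$. The left side therefore sums to at most $d\log(1+16B^2T)\le2dL$, which proves the first claim.

The same identity shows that each $G_s$ has total coefficient at most $n$ in $\sum_tV_t$. This proves the second claim. ∎

### D.4 Proof of Lemma 4

Each pilot round increases $\log\det W_t$ by at least $\log(1+w\tau_m)\ge w\tau_m/2$. The total increase is at most $d\log(1+8B^2T)\le2dL$. So there are at most $4dL/(w\tau_m)=C\Lambda\rho_m^2$ pilot rounds. ∎

## Appendix E. Proof of Theorem 3

### E.1 The Instances

Put $J=\lfloor1/(6000\bar\kappa)\rfloor$. For $\bar\kappa$ small enough, $J\ge44$.

Let $k_0=\lceil4\log^3J\rceil$. Hoeffding's inequality and a union bound give unit vectors $g_1,\dots,g_J\in\{\pm k_0^{-1/2}\}^{k_0}$ with $|g_j^\top g_{j'}|\le1/\log J$ for $j\ne j'$. The vectors $(1,g_j)$ span a space of dimension $d_0\le k_0+1\le d/2$, which we identify with $\mathbb R^{d_0}$. Put $d'=d-d_0$.

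Each item independently receives a uniform type $j\in[J]$ and an independent uniform vector $s\in\{\pm1/\sqrt{d'}\}^{d'}$. Its feature is $(1,g_j,s)/\sqrt3$ and its revenue is $1$. The second-moment matrix is block diagonal and nonsingular.

Draw $j^*\in[J]$ and $\sigma\in\{\pm1\}^{d'}$ uniformly and independently. For $\alpha\in[0,1/\sqrt{d'}]$, to be chosen later, let $\theta^*$ be the projection onto the feature space of
$$\sqrt3\,\big(-\log(KJ),\ (\log J)g_{j^*},\ \alpha\sigma\big).$$
Then $\|\theta^*\|\le3\log(1/\kappa)$. It suffices to bound the regret averaged over $(j^*,\sigma)$.

Call an item *good* if its type is $j^*$, and write $v_i=e^{u_i^*}$. Then
$$v_i=\frac{e^{\alpha s_i^\top\sigma}}K\in\Big[\frac1{eK},\frac eK\Big]\ \text{ for good items},\qquad v_i\in\Big[\frac{e^{-2}}{KJ},\frac{e^2}{KJ}\Big]\ \text{ otherwise}.$$
Thus $v(S):=\sum_{i\in S}v_i\le e$ and $p_ip_0\ge1/(103KJ)$. Moving $\theta$ by at most $1$ changes $p_ip_0$ by a factor of at most $e^4$. So $p_ip_0\ge1/(6000KJ)\ge\kappa$ on the unit ball around $\theta^*$.

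An optimal set $S^*$ consists of $K$ items of largest weight, and
$$\Delta(S)=\frac{v(S^*)-v(S)}{(1+v(S^*))(1+v(S))}\ge\frac{v(S^*)-v(S)}{14}.\tag{10}$$

Let $F_t$ be the event that round $t$ has at least $N/(2J)$ good items. Chebyshev's inequality gives $\mathbb P(F_t)\ge1/2$. Since $N/K\ge(6000J)^2$, on $F_t$ we can form $K$ disjoint groups of $n_0=\lceil\sqrt{N/K}\rceil$ good items, using only the types and $j^*$.

### E.2 Regret in the First Batch

Put $v^+(S)=K^{-1}\sum_{i\in S}(e\,\mathbf 1\{i\text{ good}\}+e^2/J)$, an upper bound on $v(S)$. In the first batch, the contexts and assortments are independent of $j^*$. Hence, for every $\sigma$,
$$\mathbb E[v^+(S_t)\mid\sigma]\le11/J.\tag{11}$$
If $\alpha=0$, then $v(S^*)=1$ on $F_t$. By (10) and (11), each round of the first batch then has expected regret at least $(\frac12-\frac14)/14$.

### E.3 Information about $\sigma$

Fix a round $t$ in batch $m$. Let $\mathcal H$ consist of $j^*$, the algorithm's random seed, and all data up to round $t_{m-1}$. Put $\bar\sigma=\mathbb E[\sigma\mid\mathcal H]$. Define the *effective sample size* of the round as $\nu=11t_{m-1}/J$ if $m\le2$, and $\nu=t_{m-1}$ otherwise.

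Flipping one coordinate of $\sigma$ changes each utility by $2\alpha/\sqrt{d'}$ in absolute value. By Taylor's theorem for the log-partition function, the KL divergence between the two choice laws is half the variance of this change at an intermediate parameter. The change is zero at the outside option. The divergence for an assortment $S$ is therefore at most $(2\alpha^2/d')\min\{1,v^+(S)\}$.

By the chain rule and (11), the two laws of $\mathcal H$ have divergence at most $2\alpha^2\nu/d'$. Now $\mathbb E|\bar\sigma_k|$ equals the total variation distance between the laws of $\mathcal H$ given $\sigma_k=1$ and given $\sigma_k=-1$. Convexity of total variation and Pinsker's inequality give
$$\frac{\mathbb E\|\bar\sigma\|^2}{d'}\le\frac1{d'}\sum_k\mathbb E|\bar\sigma_k|\le\alpha\sqrt{\nu/d'}.\tag{12}$$

### E.4 Regret in One Round

Adding items only lowers the regret of a round, so in this calculation we may pad $S_t$ to size $K$.

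Put $\tilde u_i=\max\{-1,\log(Kv_i)\}$. This equals $\alpha s_i^\top\sigma$ for good items and $-1$ for the others. It is a nondecreasing, $eK$-Lipschitz function of $v_i$. Pairing the items of $S^*$ and $S_t$ in order of weight, (10) gives
$$14e\,\Delta(S_t)\ge\mathbf 1_{F_t}\Big(\frac1K\sum_{i\in S^*}\tilde u_i-\frac1K\sum_{i\in S_t}\tilde u_i\Big).\tag{13}$$

*The optimal set.* On $F_t$, the first average in (13) is at least the average of the $K$ group maxima. Put $k=\min\{d',\lfloor(\log n_0)/3\rfloor\}\ge c\ell$. Split the coordinates into $k$ blocks, each of size at least $d'/(2k)$.

By the Paley–Zygmund inequality and symmetry, a sum of $b$ independent signs is at least $\sqrt b/2$ with probability at least $3/32$. Applying this to every block gives
$$\mathbb P\big(s^\top\sigma\ge\sqrt{k/8}\,\big|\,\sigma\big)\ge e^{-3k}\ge1/n_0.$$
So the maximum of $s_i^\top\sigma$ over a group is at least $\sqrt{k/8}$ with probability at least $1-1/e$. Its negative part has expectation at most $2^{1-n_0}$, and $n_0\ge6000$. Hence the first term of (13) has expectation at least $c_1\alpha\sqrt\ell$, for a universal $c_1\in(0,1]$.

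*The offered set.* Condition on $\mathcal H$ and on the contexts up to round $t$. This fixes $S_t$ and $F_t$, and the conditional mean of $\sigma$ is still $\bar\sigma$. So the second term of (13) has expectation at most
$$\alpha\,\mathbb E\max_{|S|=K}\frac1K\sum_{i\in S}|s_i^\top\bar\sigma|.$$
Given $\mathcal H$, each $s_i^\top\bar\sigma$ is sub-Gaussian with variance proxy $\varsigma^2=\|\bar\sigma\|^2/d'$, and is bounded by $\varsigma\sqrt{d'}$. By Jensen's inequality, the conditional mean of the maximum is at most
$$\inf_{y>0}\frac1y\log\Big(\frac{2N}Ke^{y^2\varsigma^2/2}\Big)=\varsigma\sqrt{2\log(2N/K)}.$$
Together, the two bounds give $\varsigma\sqrt{2\ell}$. By (12), the second term has expectation at most $\alpha\sqrt{2\ell}\,(\alpha\sqrt{\nu/d'})^{1/2}$.

Given any $\bar\nu\ge d^2$, choose $\alpha=(c_1^2/8)\sqrt{d'/\bar\nu}\le1/\sqrt{d'}$. We have shown that
$$\mathbb E\Delta(S_t)\ge c\sqrt{d\ell/\bar\nu}\quad\text{in every round with }\nu\le\bar\nu.\tag{14}$$

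### E.5 Choosing the Critical Batch

Let $a$ be as in Section C.5, and put $\nu_m=Ta^{2-2^{M-m+1}}$. This sequence is nondecreasing, and
$$\nu_M=T,\qquad \nu_1=\bar\kappa\,\mathfrak r_M\ge d^2,\qquad \nu_m\sqrt{d\ell/\nu_{m-1}}=\mathfrak r_M.$$

If $t_1\ge\mathfrak r_M$, Section E.2 proves the theorem. Otherwise, let $m\ge2$ be the smallest index with $t_m\ge\nu_m$. Every round $t\le\nu_m$ has effective sample size at most $C\nu_{m-1}$. For $m\ge3$, this follows from minimality of $m$. For $m=2$, it follows from $11t_1/J\le C\bar\kappa\,\mathfrak r_M$.

Applying (14) with $\bar\nu=C\nu_{m-1}$ gives regret at least $c\lfloor\nu_m\rfloor\sqrt{d\ell/\nu_{m-1}}\ge c\,\mathfrak r_M$. ∎

## Appendix F. Proof of Proposition 1

Let each feature equal $(1,0)$ with probability $1/2$, and each of $(0,\pm1)$ with probability $1/4$. Let $n\ge T/M$ be the length of the longest batch. Outside that batch, all revenues are $1$. Inside it, items $1$ and $2$ have revenue $1$ and all other items have revenue $0$. Take $\theta^*=(1,\pm\alpha)$ with a uniform sign and $\alpha=n^{-1/3}/2$.

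Let $k$ be the expected number of rounds before the long batch in which an item with feature $(0,\pm1)$ is offered. Such an offer loses at least $\mu(1)-\mu(1/2)>0.1$, unless no item has feature $(1,0)$. That exception has probability $2^{-N}\le1/T$ in each round. So the average regret is at least $(k-1)/10$, which suffices if $k\ge4n^{2/3}$.

Suppose instead that $k<4n^{2/3}$. Each such offer contributes at most $\alpha^2/2$ to the KL divergence between the two signs, and other offers contribute nothing. Under at least one sign, the expected number of such offers is at most $k$. By Pinsker's inequality, the two laws of the data preceding the long batch are within total variation distance $\alpha\sqrt k/2\le1/2$.

In each round of the long batch, items $1$ and $2$ carry the features $(0,1)$ and $(0,-1)$, in some order, with probability $1/8$. The algorithm then misses the better item with probability at least $1/4$, and loses at least $\mu(\alpha)-\mu(-\alpha)\ge\alpha/3$. The average regret is therefore at least $n\alpha/96=n^{2/3}/192$. ∎
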